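# How Much a Strongly Convex Loss Increases the Learning Rates of Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the last iterate of regularized online kernel classification with a strongly convex loss. For general losses, the known bounds on its squared distance to the regularized minimizer have order $\eta/\lambda$, where $\eta$ is the last step size and $\lambda$ is the regularization parameter. We replace this by $\eta\mathcal N+\min\{\eta,\omega(\sqrt\eta)^2\}/\lambda$, where $\mathcal N$ is the effective dimension and $\omega$ is the second modulus of smoothness of the gradient of the loss. We also give tail bounds whose confidence term has no factor $1/\lambda$, even for nonsmooth losses. Matching lower bounds are proved for each individual loss in a broad class.**

***Index Terms*—Online learning, Strongly convex loss, Learning rates, Modulus of smoothness**

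## I. Introduction

Error bounds for online kernel algorithms usually take all their curvature from the regularization term, and so deteriorate as that term is weakened. Sheng, Duan and Ye [1] asked whether curvature of the loss can take its place. We determine to what extent it can.

Let $X\subset\mathbb R^n$ be compact, and let $K$ be a Mercer kernel on $X$, normalized so that $K(x,x)\le1$. Its reproducing kernel Hilbert space is $H_K$, and $K_x=K(x,\cdot)$. The examples $z_t=(x_t,y_t)$ are drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$. The loss $V\ge0$ is a normal classification loss: it is convex, $V'(0)<0$, and its smallest zero is $1$. For $0<\lambda\le1$ put

$$f_\lambda=\arg\min_{f\in H_K}\Big\{\int V(yf(x))\,d\rho+\frac\lambda2\|f\|_K^2\Big\}.\tag{1}$$

**Definition 1.** Fix a selection $G(s)\in\partial V(s)$ and step sizes $\eta_t>0$. The online algorithm starts from $f_1=0$ and sets

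$$f_{t+1}=f_t-\eta_t\big[G(y_tf_t(x_t))y_tK_{x_t}+\lambda f_t\big],\qquad t=1,\dots,T.\tag{2}$$

For convex losses and suitably decaying steps, the known estimates [2,3] have the form

$$E\|f_{T+1}-f_\lambda\|_K^2\le\text{initial term}+C\,\Gamma^2\eta_T/\lambda,\tag{3}$$

where $\Gamma$ bounds the gradients. Their high-probability versions multiply the last term by at least $\log(1/\delta)$ [3,4]. Concentration results for general stochastic approximation [5,6] likewise rest on the strong convexity constant of the objective, which here is $\lambda$.

Sharper, capacity-dependent rates are known for least squares [7] and for robust losses rescaled to approach it [8]. For general smooth strongly convex losses, such rates have been obtained by changing the algorithm, through truncation to known basis functions [9] or a finite-dimensional double-loop scheme [10].

For a loss with modulus of strong convexity $c$ and $\eta_t=t^{-\theta}$, Theorem 1 of [1] asserts that the factor $1/\lambda$ in (3) can be dropped and that the initial term decays at a speed independent of $\lambda$. For $\theta=1$ it asserts the rate $T^{-c/3}$. This statement needs correction. Take $V(s)=(1-s)^2$, $y\equiv1$, and a single input with $K(x,x)=\lambda$. Then

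$$\|f_{T+1}-f_\lambda\|_K^2=\frac4{9\lambda}\prod_{t=1}^T(1-3\lambda t^{-\theta})^2 .$$

For $\theta=1$ and $\lambda<1/9$ this decays more slowly than $T^{-2/3}$. For $\theta<1$ and $\lambda=T^{\theta-1}$ it tends to infinity, while the asserted bound tends to zero. The gap is in inequality (11) of [1]: strong convexity of $V$ controls the $L^2(\rho_X)$ norm and not the $K$-norm.

We assume that, for some $c>0$, $L\ge\max\{1,c\}$ and $J\ge0$, all $\xi\in\partial V(s)$ and $\xi'\in\partial V(s')$ satisfy

$$(\xi-\xi')(s-s')\ge c(s-s')^2,\qquad|\xi-\xi'|\le L|s-s'|+J.\tag{4}$$

The second condition, which [1] does not impose, allows kinks and limits $V$ to quadratic growth. Let $L_K=\int K_x\otimes K_x\,d\rho_X$ and $\Delta_t^2G(s)=G(s+t)-2G(s)+G(s-t)$. Define

$$\mathcal N(\lambda)=\operatorname{tr}\big[L_K(L_K+\lambda)^{-1}\big]\le\frac1\lambda,\qquad\omega(u)=\sup_{s\in\mathbb R,\ |t|\le u}|\Delta_t^2G(s)|.$$

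Let $\sigma$ be the largest absolute value of a subgradient of $V$ on $[-\|f_\lambda\|_\infty,\|f_\lambda\|_\infty]$. The step sizes enter through

$$\Pi_t=\prod_{j=t}^T(1-\lambda\eta_j),\qquad\tau=\max_{t\le T}\eta_t\Pi_{t+1}^{1/2},\qquad h=\sigma\sqrt{\tau/c}.\tag{5}$$

**Theorem 1.** *Assume (4), and let $0<\eta_t\le c/(16L^2)$ be otherwise arbitrary. Let $0<\delta<1$ and $\ell=\log(1/\delta)$. Below, $C$ is absolute and $C'$ depends only on $c$ and $L$.*

*(i) If $J=0$, then*

$$E\|f_{T+1}-f_\lambda\|_K^2\le CB,\qquad B=\Pi_1^2\|f_\lambda\|_K^2+\frac{\sigma^2\tau}{c}\mathcal N(\lambda/c)+\frac{\omega(h)^2}{c\lambda}.\tag{6}$$

*(ii) If $J=0$ and $\tau^2\le\lambda$, then with probability at least $1-\delta$,*

$$\|f_{T+1}-f_\lambda\|_K^2\le C\Big[B+\frac{\sigma^2\tau\ell}{c}+\sigma^2\tau^2\ell^2\Big]+C'\frac{\sigma^2\tau^2}{\lambda}.\tag{7}$$

*For each fixed $x$, the same holds for $|f_{T+1}(x)-f_\lambda(x)|^2$ with $\mathcal N(\lambda/c)$ replaced by $1$.*

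*(iii) For every $J\ge0$, with probability at least $1-\delta$,*

$$\|f_{T+1}-f_\lambda\|_K^2\le C\Big[\Pi_1^2\|f_\lambda\|_K^2+\frac{(\sigma+J)^2\tau}{\lambda}+\frac{\sigma^2\tau\ell}{c}+\sigma^2\tau^2\ell^2\Big].\tag{8}$$

The number $\tau$ is essentially the last step size. For $\eta_t=\eta_1t^{-\theta}$ with $0\le\theta<1$, splitting the maximum at $T/2$ gives

$$\tau\le\max\{2\eta_T,\ \eta_1e^{-\lambda\eta_TT/4}\},\qquad\Pi_1\le e^{-\lambda\eta_TT}.\tag{9}$$

For $\eta_t=2/(\lambda(t+t_0))$ with $t_0=32L^2/(c\lambda)$, we have $\Pi_{t+1}\le(t+t_0)^2/(T+t_0)^2$, so $\tau=\eta_T$. With these steps and bounded $\sigma$ and $V'''$, (6) replaces the order $1/(\lambda^2T)$ of (3) by

$$\frac{\mathcal N(\lambda)}{\lambda T}+\frac1{\lambda^3T^2}.$$

For nonsmooth losses, (8) bounds the probability of an error of fixed size by $e^{-c'\lambda T}$ once $\lambda^2T$ is large. The exponent in [3,4] has order $\lambda^2T$.

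Our second result shows that these estimates are sharp for each loss separately.

**Theorem 2.** *Let $V$ satisfy (4) and not be a quadratic polynomial. Suppose that $G$ has at most finitely many jumps, is Lipschitz between them, and has a bounded second derivative outside a bounded interval. Then there are $M,\eta_0>0$ with the following property.*

*Let $\eta_t=\eta_1t^{-\theta}$ with $0\le\theta<1$ and $\eta_1\le c/(16L^2)$. Let $T\ge2$, and suppose that $\eta=\eta_T\le\eta_0$ and $\lambda\eta T\ge40\log T$. Let $d$ be an integer with $2\le d\le1/\lambda$, and let $2\le p\le1/\eta$. If $p>2$, suppose also that $4\eta^2\le\lambda$. Then*

$$\sup\big(E\|f_{T+1}-f_\lambda\|_K^p\big)^{2/p}\asymp\eta(d+p)+\frac{\min\{\eta,\ \omega(\sqrt\eta)^2\}}{\lambda}.\tag{10}$$

*The supremum is over all $(X,K,\rho)$ with $\|f_\lambda\|_\infty\le M$ and $\mathcal N(\lambda)\le d$. All constants depend only on $V$.*

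Thus, for fixed $d$ and $p$, strong convexity improves the worst-case order $\eta/\lambda$ as $\lambda,\eta\to0$ if and only if $\omega(u)=o(u)$. There is no gain for $(1-s)^2+(1-s)_+$, or even for $(1-s)^2+(1-s)_+^2$. For $(1-s)^2+\log\cosh(1-s)$ the last term of (10) has order $\eta^2/\lambda$. Within this class, the removal of $1/\lambda$ sought in [1] is possible for all $\lambda$ only if the loss is quadratic.

For a fixed finite-dimensional problem, stochastic approximation is known to have a bias of order $\eta$ for smooth drifts [11], and of order $\sqrt\eta$ for nondifferentiable ones [12]. The last term of (10) interpolates between these orders and identifies the dependence on $\lambda$.

Our proofs use comparison with a linear recursion [13], a covariance calculation of the type in [7], and Marton's coupling method (see [14, Ch. 8], and [5] for transport inequalities in stochastic approximation). The additional point is that the noise of (2) acts in the $L^2(\rho_X)$ geometry, which is exactly where the loss supplies curvature.

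## II. Proofs

We omit the subscript $K$. Write $\varphi(z)=yK_x$, $\varphi_t=\varphi(z_t)$ and $q_t=1-\lambda\eta_t\ge15/16$. For $0<\epsilon\le1$ we have $1-q_j^\epsilon\ge\epsilon\lambda\eta_j$, so telescoping gives

$$\sum_{j<t}\lambda\eta_j\Pi_{j+1}^\epsilon\le\Pi_t^\epsilon/\epsilon.\tag{11}$$

Put $\beta_t=\Pi_t^{-1/4}\ge1$ and $\vartheta_t=\eta_t\Pi_{t+1}\beta_t^2$. By (5) and (11),

$$\Pi_{t+1}\beta_t^2\le2,\qquad\vartheta_t\le2\tau,\qquad\sum_t\vartheta_t\le3/\lambda.\tag{12}$$

Let $s(z)=yf_\lambda(x)$. The optimality condition for (1) states that $\int g\varphi\,d\rho=-\lambda f_\lambda$ for some measurable $g(z)\in\partial V(s(z))$ [15, Ch. 5]. We have $|g|\le\sigma$ and $gs\ge cs^2-\sigma|s|$. Hence $\xi_t=g(z_t)\varphi_t+\lambda f_\lambda$ satisfies

$$E\xi_t=0,\qquad\|\xi_t\|\le2\sigma,\qquad\text{and}\qquad\lambda\|f_\lambda\|^2=-\int gs\,d\rho\le\frac{\sigma^2}{4c}.\tag{13}$$

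**Lemma 1.** *Let $r,\zeta\in H_K$, $Q\in\mathbb R$ and $u=\langle r,\varphi_t\rangle$. If $Uu\ge cu^2$ and $|U|\le L|u|+J$, then*

$$\|q_tr-\eta_t(U+Q)\varphi_t-\eta_t\zeta\|^2\le q_t^2\|r\|^2-\frac c2\eta_tu^2-2q_t\eta_t\langle r,\zeta\rangle+\frac2c\eta_tQ^2+4\eta_t^2(J^2+\|\zeta\|^2).$$

**Proof.** Expand the square. We have $-2q_tUu\le-\frac{15}8cu^2$ and $2|Qu|\le cu^2+Q^2/c$. The second-order term is at most $4\eta_t^2(L^2u^2+J^2+Q^2+\|\zeta\|^2)$. Finally, $4\eta_tL^2\le c/4$ and $4\eta_t\le1/c$. ∎

When $J=0$, set $\kappa(z)=[G(s(z)+h)-G(s(z))]/h\in[c,L]$ and define a linear recursion by

$$w_1=0,\qquad w_{t+1}=P_tw_t-\eta_t\xi_t,\qquad P_t=q_tI-\eta_t\kappa(z_t)\varphi_t\otimes\varphi_t .$$

Consider the following functions of $z$:

$$m_t=\langle w_t,\varphi\rangle,\qquad\gamma_t=g+\kappa m_t,\qquad R_t=G(s+m_t)-\gamma_t .$$

Then $|R_t|\le L|m_t|$ and

$$f_\lambda+w_{t+1}=q_t(f_\lambda+w_t)-\eta_t\gamma_t(z_t)\varphi_t.\tag{14}$$

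**Lemma 2.** *Let $J=0$. For $t\le T+1$, every fixed $v$ with $\|v\|\le1$ and every fixed $z$,*

$$E\langle w_t,v\rangle^2\le2h^2\beta_t^2,\qquad E\exp\frac{|\langle w_t,v\rangle|}{8h\beta_t}\le2,\qquad ER_t(z)^2\le C\omega(h)^2\beta_t^4 .$$

*Moreover, $E\|w_{T+1}\|^2\le4h^2\mathcal N(\lambda/c)$.*

**Proof.** Put $v_t=v$ and $v_j=P_jv_{j+1}$ for $j<t$. Then

$$\langle w_t,v\rangle=-\sum_{j<t}\eta_j\langle\xi_j,v_{j+1}\rangle .$$

Since $v_{j+1}$ depends only on $z_{j+1},\dots,z_{t-1}$, the summands are martingale differences in reversed time. Expanding $\|P_jv_{j+1}\|^2$ gives

$$\eta_j\big(c\langle v_{j+1},\varphi_j\rangle^2+\lambda q_j\|v_{j+1}\|^2\big)\le q_j\|v_{j+1}\|^2-\|v_j\|^2 .$$

By (13), $\langle\xi_j,v_{j+1}\rangle^2$ is at most $2\sigma^2/c$ times the parenthesis on the left. Also $\eta_j\le\tau\beta_j^2$ and $q_j\beta_j^2\le\beta_{j+1}^2$. Therefore, on every sample path,

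$$\sum_{j<t}\eta_j^2\langle\xi_j,v_{j+1}\rangle^2\le2h^2\sum_{j<t}\big(\beta_{j+1}^2\|v_{j+1}\|^2-\beta_j^2\|v_j\|^2\big)\le2h^2\beta_t^2 .$$

This proves the first bound.

Burkholder's inequality [16] says that, for $p\ge2$, the $L^p$ norm of a martingale is at most $p-1$ times that of its square function. Thus $E|\langle w_t,v\rangle|^p\le(\sqrt2\,ph\beta_t)^p$ for all integers $p\ge1$. The exponential moment is then at most $\sum_{p\ge0}(\sqrt2e/8)^p<2$. Lemma A1 of the Appendix gives $|R_t|\le7\omega(h)(1+m_t^2/h^2)$, and the third bound follows.

For the last assertion let $H=\int\kappa\,\varphi\otimes\varphi\,d\rho\succeq cL_K$ and $\bar P_t=q_tI-\eta_tH$. Then $w_{t+1}=\bar P_tw_t-\eta_t\zeta_t$, where

$$\zeta_t=\gamma_t(z_t)\varphi_t-\int\gamma_t\varphi\,d\rho$$

is a martingale difference. Since $Ew_t=0$, for each $z$ we have $E\gamma_t(z)^2\le\sigma^2+2L^2h^2\beta_t^2\le2\sigma^2\beta_t^2$. Hence $E\zeta_t\otimes\zeta_t\preceq2\sigma^2\beta_t^2L_K$. The operators $\bar P_j$ commute and satisfy $0\preceq\bar P_j\preceq q_jI$. So (12) and telescoping give

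$$E\|w_{T+1}\|^2\le2\sigma^2\sum_t\vartheta_t\eta_t\operatorname{tr}\Big[L_K\prod_{j>t}\bar P_j\Big]\le4\sigma^2\tau\operatorname{tr}\big[L_K(H+\lambda)^{-1}\big]\le4h^2\mathcal N(\lambda/c).\qquad∎$$

The next lemma measures how far a change in the law of the sample can move the iterate. Given a filtration $(\mathcal F_t)$, write $E_t=E(\,\cdot\mid\mathcal F_t)$.

**Lemma 3.** *Suppose that $z_t$ is $\mathcal F_{t+1}$-measurable and has, given $\mathcal F_t$, density $\pi_t$ with respect to $\rho$. Put $\chi_t=\int(\sqrt{\pi_t}-1)^2d\rho$, and assume $\sum_tE\chi_t\le\ell$. Let $r_1=-f_\lambda$ and*

$$r_{t+1}=q_tr_t-\eta_t(U_t+Q_t)\varphi_t-\eta_t\zeta_t+\epsilon_t,\tag{15}$$

*with all terms bounded and $\mathcal F_{t+1}$-measurable. Assume that $U_t$ and $u_t=\langle r_t,\varphi_t\rangle$ satisfy the conditions of Lemma 1. Assume also that $E_t\zeta_t=\int\psi_t\varphi\,(\pi_t-1)\,d\rho$ with $|\psi_t|\le2\sigma\beta_t$. Then*

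$$E\|r_{T+1}\|\le\Pi_1\|f_\lambda\|+C\big(h\sqrt\ell+\sigma\tau\ell+\sqrt S\big)+\sum_t\Pi_{t+1}E\|\epsilon_t\|,$$

*where $S=\sum_tES_t$ and $S_t=\Pi_{t+1}^2E_t\big[\eta_tQ_t^2/c+\eta_t^2(J^2+\|\zeta_t\|^2)\big]$.*

**Proof.** From $|\pi-1|\le2\sqrt\pi\,|\sqrt\pi-1|+(\sqrt\pi-1)^2$ and the Cauchy–Schwarz inequality,

$$|\langle r_t,E_t\zeta_t\rangle|\le2\sigma\beta_t\Big(2\sqrt{\chi_tE_tu_t^2}+\|r_t\|\chi_t\Big).$$

Insert this into Lemma 1, and absorb $E_tu_t^2$ using the negative term there. With (12) we obtain

$$\Pi_{t+1}^2E_t\|r_{t+1}-\epsilon_t\|^2\le\Pi_t^2\|r_t\|^2+C\big(h^2\chi_t+\sigma\tau\Pi_t\|r_t\|\chi_t+S_t\big).$$

Let $A^2=h^2\ell+S$ and $Y_t=(A^2+\Pi_t^2\|r_t\|^2)^{1/2}$. By concavity of the square root and $Y_t\ge\max\{A,\Pi_t\|r_t\|\}$,

$$E_tY_{t+1}\le Y_t+C\,\frac{h^2\chi_t+S_t}{A}+C\sigma\tau\chi_t+\Pi_{t+1}E_t\|\epsilon_t\| .$$

Take expectations and sum over $t$. ∎

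**Proof of Theorem 1.** *Part (i).* Let $r_t=f_t-f_\lambda-w_t$ and

$$U_t=G(\langle f_t,\varphi_t\rangle)-G(s(z_t)+m_t(z_t)).\tag{16}$$

By (14), $r_{t+1}=q_tr_t-\eta_t(U_t+R_t(z_t))\varphi_t$. Since $z_t$ is independent of $w_t$, Lemmas 1 and 2 together with (12) give

$$E\|r_{T+1}\|^2\le\Pi_1^2\|f_\lambda\|^2+\frac{C\omega(h)^2}{c}\sum_t\eta_t\Pi_{t+1}^2\beta_t^4\le\Pi_1^2\|f_\lambda\|^2+\frac{C\omega(h)^2}{c\lambda}.$$

Combining this with the bound on $E\|w_{T+1}\|^2$ proves (6).

*Reduction for (ii) and (iii).* Take any event of probability greater than $\delta$, and let $(z_t)$ have the law of the sample conditioned on that event. Let $\pi_t$ be the successive conditional densities, and put $\ell_t=\int\pi_t\log\pi_t\,d\rho$. The chain rule for relative entropy gives $\sum_tE\ell_t\le\ell$. The standard comparison with the Hellinger distance gives $\chi_t\le\ell_t$.

It suffices to bound the mean error under each such law by the square root of the claimed bound. The event on which the claimed bound fails then cannot have probability greater than $\delta$.

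*Part (iii).* Apply Lemma 3 to $r_t=f_t-f_\lambda$, with

$$U_t=G(\langle f_t,\varphi_t\rangle)-g(z_t),\qquad\zeta_t=\xi_t,\qquad\psi_t=g,\qquad Q_t=0,\qquad\epsilon_t=0 .$$

By (12), $S\le6(J^2+4\sigma^2)\tau/\lambda$, which gives (8).

*Part (ii).* Construct $z_t'$ together with $z_t$ so that, given the joint past, the pair is a maximal coupling of $\rho$ and $\pi_t\rho$. Then $(z_t')$ is an independent sample from $\rho$, and the conditional probability of $z_t\ne z_t'$ is at most $\sqrt{\chi_t}$. Run $f_t$ on $(z_t)$ and $w_t$ on $(z_t')$, so that Lemma 2 still applies to $w_t$.

With $r_t=f_t-f_\lambda-w_t$ and $U_t$ as in (16),

$$r_{t+1}=q_tr_t-\eta_t(U_t+R_t(z_t))\varphi_t-\eta_t\big[\gamma_t(z_t)\varphi_t-\gamma_t(z_t')\varphi(z_t')\big].$$

Let $I_t(z)$ be the indicator of $|m_t(z)|\le\sigma\beta_t/L$, and put $\hat m_t=|m_t|(1-I_t)$. The recursion has the form (15) with

$$Q_t=(R_tI_t)(z_t),\qquad\psi_t=\gamma_tI_t,\qquad\zeta_t=\psi_t(z_t)\varphi_t-\psi_t(z_t')\varphi(z_t'),$$

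and a remainder satisfying $\|\epsilon_t\|\le3L\eta_t\big(\hat m_t(z_t)+\hat m_t(z_t')\big)$.

Since $\pi\le2+2(\sqrt\pi-1)^2$, we have

$$E_tQ_t^2\le2\int R_t^2\,d\rho+2\sigma^2\beta_t^2\chi_t .$$

Also $E_t\|\zeta_t\|^2\le16\sigma^2\beta_t^2\sqrt{\chi_t}$. By (12) and Cauchy–Schwarz, $\sum_t\vartheta_t^2E\sqrt{\chi_t}\le C\tau^{3/2}\sqrt{\ell/\lambda}$. Therefore

$$S\le C\Big[\frac{\omega(h)^2}{c\lambda}+h^2\ell+\sigma^2\tau^{3/2}\sqrt{\ell/\lambda}\Big]\le C\Big[\frac{\omega(h)^2}{c\lambda}+h^2\ell+\frac{c\sigma^2\tau^2}{\lambda}\Big].$$

For the remainder, put $F=\hat m_t/(16h\beta_t)$ and $\nu=\sqrt{c/\tau}/(16L)$. At each point either $F=0$ or $F>\nu$, so $e^F-1\le e^{-\nu}e^{2F}$. The entropy inequality $\int F\pi_t\,d\rho\le\ell_t+\log\int e^Fd\rho$ and Lemma 2 give

$$E\hat m_t(z_t)\le16h\beta_t(E\ell_t+2e^{-\nu}).$$

The same bound holds for $z_t'$. Using $Lh\le\sigma$, $e^{-\nu}\le C'\tau^2$ and $\tau^2\le\lambda$, we get

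$$\sum_t\Pi_{t+1}E\|\epsilon_t\|\le C\sigma\big(\tau\ell+e^{-\nu}/\lambda\big)\le C\sigma\tau\ell+C'\sigma\tau/\sqrt\lambda .$$

Lemma 3 now bounds $E\|r_{T+1}\|$. Adding $E\|w_{T+1}\|\le2h\sqrt{\mathcal N(\lambda/c)}$ gives (7). Adding instead $E|w_{T+1}(x)|\le\sqrt2h$ gives the pointwise statement. ∎

From now on the hypotheses of Theorem 2 are in force, constants may depend on $V$, and $\eta_0$ is sufficiently small. Put $g_0=-G(0)>0$. Since $V'(0)$ exists, $G$ is Lipschitz near $0$, and $|G(u)-G(0)|\le C|u|$ for all $u$. We also have $\lambda\eta\ge1/T$, and $\eta\le\eta_t\le2\eta$ for $t\ge T/2$. All examples below use the linear kernel.

**Lemma 4.** *The left side of (10) is at least $\eta(d+p)/C$.*

**Proof.** Let $x$ be uniform on the standard basis of $\mathbb R^d$, and let $y$ be an independent fair sign. Then $f_\lambda=0$ and $\mathcal N(\lambda)\le d$. The margin $u=\langle f_t,\varphi_t\rangle$ is symmetric, so

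$$EG(u)^2\ge g_0^2/2,\qquad E[uG(u)]\le CEu^2=CE\|f_t\|^2/d .$$

Hence, for $t\ge T/2$,

$$E\|f_{t+1}\|^2\ge(1-C\eta/d)E\|f_t\|^2+g_0^2\eta^2/2 .$$

As $T\ge d/\eta$, this gives $E\|f_{T+1}\|^2\ge\eta d/C$.

Now take the same example in dimension one, where $f_{t+1}=f_t+g_0\eta_ty_t+O(\eta_t|f_t|)$. Let $n=\lfloor c_0/\eta\rfloor$, $m=T+1-n$ and $W_t=f_m+g_0\sum_{j=m}^{t-1}\eta_jy_j$. For a small constant $c_0$ and $m\le t\le T+1$,

$$\|f_t-W_t\|_{L^p}\le\tfrac13\max_{m\le j\le T+1}\|f_j\|_{L^p}.$$

Since $W_t$ is a martingale, this maximum is at most $\frac32\|W_{T+1}\|_{L^p}$. By the symmetry of the signs,

$$\|f_{T+1}\|_{L^p}\ge\tfrac12\|W_{T+1}\|_{L^p}\ge\tfrac12g_0\Big\|\sum_{j=m}^T\eta_jy_j\Big\|_{L^p}.$$

Split the last sum into $k=\min\{n,\lfloor p\rfloor\}\asymp p$ blocks of length at least $n/(2k)$. By the Paley–Zygmund inequality, each block exceeds $\frac12\eta\sqrt{n/(2k)}$ with probability at least $3/32$. The blocks are independent, so the $L^p$ norm is at least $\eta\sqrt{nk}/C$, which has order $\sqrt{\eta p}$. ∎

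**Lemma 5.** *Put $\Omega=\omega(\sqrt\eta)$ if $G$ is continuous, and $\Omega=\sqrt\eta$ otherwise. There is a constant $C_*$ such that, whenever $\Omega^2\ge C_*\lambda\eta$, some problem in $\mathbb R^2$ with $\|f_\lambda\|_\infty\le M$ satisfies*

$$\|Ef_{T+1}-f_\lambda\|^2\ge\Omega^2/(C\lambda).$$

**Proof.** We construct a fast coordinate that fluctuates at scale $\sqrt\eta$ and, through the nonlinearity of $G$, displaces a slow coordinate.

We choose a small $\alpha>0$ first, then $\eta_0$ small and $C_*$ large. Until the last step, $C$ is independent of $\alpha$, whereas $C_\alpha$ may depend on it. Since $\Omega\le C\sqrt\eta$, we have $\lambda\le C/C_*$. We may therefore assume $\lambda\le\min\{c,\alpha^3/2\}$.

*Step 1: the example.* Let $|s|\le M$, and let $b$ be a symmetric random variable with $|b|\le1/2$. Both are chosen in Step 4, and the constants in Steps 2 and 3 do not depend on the choice. Put $g_*=G(s-)$. Put $\varpi=1$ if $G$ is continuous and $\varpi=\sqrt\eta$ otherwise.

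Let $y=1$ and $x=(b',b''\sqrt{\lambda/\alpha^3})$, where

$$(b',b'')=\begin{cases}(\pm1,0)&\text{with probability }1/4\text{ each},\\(b,1)&\text{with probability }\alpha^4\varpi,\\(0,\pm\alpha^2)&\text{with probabilities }p_\pm .\end{cases}$$

Let $X$ be the support of $x$. Divide the remaining mass $p_++p_-\ge1/4$ so that

$$s+\alpha\varpi g_*+\alpha^{-1}\big[p_+G(\alpha^2s)-p_-G(-\alpha^2s)\big]=0.\tag{17}$$

This is possible for small $\alpha$, because the bracket can take every value in $[-g_0/8,g_0/8]$.

Write $f_t=(a_t,v_t\sqrt{\alpha^3/\lambda})$, so that the margin is $b'a_t+b''v_t$. By symmetry and (17), $f_\lambda$ corresponds to $(a,v)=(0,s)$. In particular $\|f_\lambda\|_\infty\le M$. Lemma 1 with $r=f_t$, $Q=G(0)$ and $\zeta=0$ gives $\|f_t\|^2\le C/\lambda$ by induction. Thus $a_t^2\le CT$ and $|v_t|\le C\alpha^{-3/2}$.

*Step 2: the fast coordinate.* Let $D_t=a_{t+1}-a_t$ and $t\ge T/2$. The symmetry of $b'$ and (4) give

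$$a_tE_tD_t\le-\tfrac c2\eta a_t^2,\qquad|E_tD_t|\le C\eta(|a_t|+\sqrt\eta).\tag{18}$$

The bound on $v_t$ gives $E_tD_t^2\le C\eta^2(1+a_t^2)$ and $E_tD_t^4\le C\eta^4(a_t^4+\alpha^{-2})$. From $(a+D)^4\le a^4+4a^3D+8a^2D^2+3D^4$ we obtain

$$Ea_{t+1}^4\le(1-c\eta)Ea_t^4+C\eta^3 .$$

Put $m=\lceil3T/4\rceil$. Since $e^{-c\eta T/5}\le T^{-8}$, it follows that $Ea_t^4\le C\eta^2$ for $m\le t\le T+1$.

The weights $\mu_t=\lambda\eta_t\Pi_{t+1}$, $m\le t\le T$, have sum $1-\Pi_m$, and $\Pi_m\le T^{-10}$. Let $\bar E$ and $\bar P$ include an independent random time $t$, drawn proportionally to these weights.

Fix $u_0>0$. For $u_0\le u\le1$ put $r=u\sqrt\eta$ and $\psi(a)=\sqrt{a^2+r^2}$. This function is convex and $1$-Lipschitz, and $\psi''\ge1/(12r)$ on $[-2r,2r]$. If $|a_t|\le r$ and $b'=\pm1$, then $g_0\eta/2\le|D_t|\le r$ for small $\eta_0$. Hence (18) gives

$$E\psi(a_{t+1})-E\psi(a_t)\ge\frac{\eta^2}{Cr}P(|a_t|\le r)-C\eta^{3/2}.$$

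Multiply by $\lambda\Pi_{t+1}$ and sum over $m\le t\le T$. Since $\Pi_t$ increases, the left side is at most $\lambda E\psi(a_{T+1})\le C\sqrt\eta$. Thus $A=a_t/\sqrt\eta$ satisfies

$$\bar EA^4\le C_1,\qquad\bar P(|A|\le u)\le C_1u\quad(u_0\le u\le1),\tag{19}$$

where $C_1\ge1$ depends only on $V$.

*Step 3: the slow coordinate.* Put $e_t=v_t-s$ and $\Phi_t=\varpi\big(E_bG(v_t+ba_t)-g_*\big)$, where $E_b$ integrates over $b$ only. By (17),

$$e_{t+1}=q_te_t-\lambda\eta_t(\alpha\Phi_t+\Theta_t+n_t).$$

Here $n_t$ is a martingale difference with $En_t^2\le C_\alpha$ for $t\ge m$. The term $\Theta_t$ comes from the inputs with $b''=\pm\alpha^2$. It satisfies $|\Theta_t|\le C\alpha|e_t|$, because $|\alpha^2v_t|\le C\sqrt\alpha$ and $G$ is Lipschitz near $0$. Consequently

$$\Pi_te_t=\Pi_me_m-\sum_{j=m}^{t-1}\mu_j(\alpha\Phi_j+\Theta_j+n_j).\tag{20}$$

We also have $|\Phi_t|\le C\Omega(1+a_t^2/\eta)+C|e_t|$. This follows from symmetry and Lemma A1 if $G$ is continuous, and from (4) otherwise.

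Let $W=\max_{m\le t\le T+1}\Pi_t^{1/2}E|e_t|$. The martingale in (20) has $L^2$ norm at most $C_\alpha\Pi_t\sqrt{\lambda\eta}$, and $\Pi_m^{1/2}\le\sqrt{\lambda\eta}$. So (20) and (11) give

$$W\le C_\alpha\sqrt{\lambda\eta}+C\alpha\Omega+C\alpha W .$$

Choose $C_*$ so that $C_\alpha\sqrt{\lambda\eta}\le\alpha^2\Omega$. For small $\alpha$ we get $W\le C\alpha\Omega$, and then $\bar E|e_t|\le C\alpha\Omega$ by (11). Taking expectations in (20) at time $T+1$ yields

$$|Ee_{T+1}|\ge\tfrac12\alpha|\bar E\Phi_t|-C\alpha^2\Omega.\tag{21}$$

*Step 4: choice of $s$ and $b$.* If $G$ is continuous, take $M,u_0,s,b$ from Lemma A2 with $\varepsilon=\sqrt\eta$. By (19) and the Lipschitz property of $G$, we get $|\bar E\Phi_t|\ge(c_1-C\alpha)\Omega$.

Otherwise let $s$ be a point where $G$ jumps by $J_0>0$. Take $M=|s|$, $b=\pm1/2$ and $u_0=1/(4C_1)$. For all $u$ we have $G(s+u)-g_*\ge J_01_{\{u>0\}}-C|u|$, so

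$$\Phi_t\ge\sqrt\eta\,\big(\tfrac12J_01_{\{|a_t|>2|e_t|\}}-C|a_t|-C|e_t|\big).$$

By (19) and Markov's inequality, $\bar P(|a_t|\le2|e_t|)\le\frac14+C\alpha/u_0\le\frac12$. Hence $\bar E\Phi_t\ge J_0\Omega/8$.

In both cases, fixing $\alpha$ small in (21) makes $|Ee_{T+1}|$ at least a constant times $\Omega$. The lemma follows from $\|Ef_{T+1}-f_\lambda\|^2\ge\alpha^3(Ee_{T+1})^2/\lambda$. ∎

**Proof of Theorem 2.** If $\Omega^2<C_*\lambda\eta$, Lemma 4 alone gives the lower bound. Otherwise it follows from Lemmas 4 and 5, since the example of Lemma 5 has $\mathcal N(\lambda)\le2$.

For the upper bound, $\sigma\le C$ and $\mathcal N(\lambda/c)\le\max\{1,c\}d$. By (9) and (13), $\tau\le2\eta$ and $\Pi_1^2\|f_\lambda\|^2\le C\eta$.

If $G$ has a jump, then $\omega$ is bounded below on $(0,1]$, so the minimum in (10) has order $\eta$. Integrating the tail bound (8), and using $\eta p\le1$, proves the claim.

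If $G$ is continuous, then (4) holds with $J=0$ and $L$ equal to the Lipschitz constant of $G$ (or $1$, if that is larger). In this case the step condition of the theorem is understood with these constants. Lemma A1 gives $\omega(h)\le C\omega(\sqrt\eta)$ and

$$\tfrac14\omega(1)\,\eta\le\omega(\sqrt\eta)\le L\sqrt\eta,$$

where $\omega(1)>0$ because $G$ is not affine. Thus the minimum in (10) has order $\omega(\sqrt\eta)^2$, and it absorbs the last term of (7). Now use (6) for $p=2$, and integrate (7) for $p>2$. ∎

## Appendix: Results on Moduli of Smoothness

The first lemma is classical (see [17, Ch. 2]). We include the short proof.

**Lemma A1.** *Let $F$ be continuous on $\mathbb R$ with second modulus $\omega$, and let $h>0$. Then $\omega(u)\le(1+u/h)^2\omega(h)$ for $u>0$. If $F(0)=F(h)=0$, then $|F(u)|\le7\omega(h)(1+u^2/h^2)$ for all $u$.*

**Proof.** A second difference of step $jt$ is a sum of $j^2$ second differences of step $t$. This gives the first claim.

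At a point where $|F|$ is largest on $[0,h]$, take the second difference that reaches the nearer endpoint. This shows $|F|\le\omega(h)$ on $[0,h]$. Reflection in the endpoints gives $|F|\le2\omega(h)$ on $[-h,2h]$. Now write $u=u'+jh$ with $0\le u'<h$. Summing differences along this progression gives $|F(u)|\le\omega(h)(1+3|j|+j^2/2)$, and $|j|\le1+|u|/h$. ∎

**Lemma A2.** *Let $G$ be continuous and not affine, with bounded second derivative outside a bounded interval. There is $M$, and for each $C_1\ge1$ there are $c_1,u_0>0$, with the following property. For every $0<\varepsilon\le1$ one can find $|s|\le M$ and a symmetric random variable $b$ with $|b|\le1/2$ such that*

$$|EG(s+\varepsilon bA)-G(s)|\ge c_1\omega(\varepsilon)$$

*for every random variable $A$ that is independent of $b$ and satisfies (19).*

**Proof.** Subdivide one nonzero second difference as in Lemma A1. This produces a second difference of step at most $\varepsilon$ and size at least $\varepsilon^2/C$, centred in a fixed bounded interval. Second differences with distant centres are $O(\varepsilon^2)$. Hence there are $M$ and $\kappa>0$, independent of $\varepsilon$, such that

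$$|\Delta_{t_0}^2G(s_0)|\ge2\kappa\,\omega(\varepsilon)\quad\text{for some }|s_0|\le M-1,\ 0<t_0\le\varepsilon .$$

Subtract an affine function from $\pm G(s_0+t_0u)/\omega(\varepsilon)$ to obtain $F(u)$ with

$$F(\pm1)=0,\qquad F(0)\ge\kappa,\qquad|\Delta_t^2F|\le(1+|t|)^2 .$$

By Lemma A1, $|F|\le C$ on $[-2,2]$. It suffices to find $|u|\le1$ and $b$ with $|EF(u+bA)-F(u)|\ge c_1$, and then to multiply $b$ by $t_0/\varepsilon$.

Let $b_0=\pm e^{-W}$, with a fair sign and $W$ uniform on $[1,n+1]$. Put $\bar F(u)=EF(u+b_0)$ and $u_0=1/n$. For a fixed value of $A$, the laws of $b_0A$ and $b_0$ have total variation distance $\min\{1,|\log|A||/n\}$. By symmetry, Cauchy–Schwarz and (19),

$$|EF(u+b_0A)-\bar F(u)|\le E\Big[(2+|A|)^2\min\Big\{1,\frac{|\log|A||}{n}\Big\}\Big]\le C\sqrt{\frac{\log n}{n}} .$$

Fix $n\ge2C_1$ so large that this is at most $\kappa/16$. If $|\bar F(u)-F(u)|>\kappa/8$ for some $|u|\le1$, then $b=b_0$ works.

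Otherwise $|\bar F-F|\le\kappa/8$ on $[-1,1]$. The density of $b_0$ has bounded variation, so $\bar F$ is Lipschitz on $[-1,1]$ with a constant depending only on $n$. Therefore $F\le3\kappa/8$ at the points of $[-1,1]$ within a fixed distance $r>0$ of $\pm1$.

It follows that $F(u)+\kappa u^2/2$ attains its maximum over $[-1,1]$ at some $|u|\le1-r$. At this point $\Delta_t^2F(u)\le-\kappa t^2$ for $|t|\le r$, and hence

$$\Delta_t^2F(u)\le-\kappa t^2+Ct^4\qquad\text{for all }t .$$

By (19), $EA^2\ge1/(2n^2)$ and $EA^4\le C_1$. Taking $b=\pm b_1$ with a small constant $b_1$ gives $EF(u+bA)-F(u)\le-c_1$. ∎
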